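\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\Io}{I_{\mathrm{obs}}}
\newcommand{\Ic}{I_{\mathrm{com}}}
\newcommand{\Rk}{\mathcal{R}_{\mathrm{known}}}
\newcommand{\Ru}{\mathcal{R}_{\mathrm{unknown}}}
\newcommand{\Rn}{\mathcal{R}_{\mathrm{nonprivate}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Ignorable Missingness Is Not Ignorable under Differential Privacy: Sharp Lower Bounds for Private EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

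\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhang gave near-optimal guarantees for a differentially private EM algorithm, treating the contraction rate $\kappa$ of EM as a constant. We determine how far the dependence on $\kappa$ can be improved. Without privacy, data missing at random inflate the error by $(1-\kappa)^{-1/2}$, whether or not the missingness mechanism is known. We show that under privacy this knowledge matters. For smooth models on finite sample spaces, we find the exact leading constant of the local minimax risk in the high-privacy regime, with and without knowledge of the mechanism. For contingency tables, an unknown mechanism inflates the error by exactly $(1-\kappa)^{-1}$. We then study $s$-sparse regression with each covariate observed with probability $q\ge1/s$. Up to logarithms, the cost of privacy is $s/(n\epsilon\sqrt q)$ when the mechanism is known. It becomes $s/(n\epsilon q)$ when a vanishing fraction of the records follows an unknown missing-at-random mechanism, although the non-private rate does not change. Private EM with a longer step attains the second rate.
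\end{abstract}

\section{Introduction}

Medical records and surveys are often both sensitive and incomplete. Differential privacy (DP) \cite{DR} is the standard answer to the first difficulty, and the expectation-maximization (EM) algorithm \cite{DLR} is a standard answer to the second. Much of the appeal of EM comes from \emph{ignorability} \cite{Rubin,HR}. If the probability of a missingness pattern depends only on the values that remain visible, then the mechanism drops out of the likelihood. The analyst need not know it, and gains no efficiency by knowing it.

Zhang and Zhang \cite{ZZ} combined the two tools. For an $s$-sparse parameter, their private EM algorithm has error $\sqrt{s/n}+s/(n\epsilon)$ up to logarithms. The constants depend on the contraction rate $\kappa$ of EM, which measures the fraction of missing information. Their lower bounds are those of the complete-data models and do not depend on how much is missing. This leaves open how much the missing data add to the cost of privacy.

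The sampling error grows like $(1-\kappa)^{-1/2}$, whereas an EM iteration amplifies injected noise by $(1-\kappa)^{-1}$. If whole records are erased, the second factor is clearly necessary. If every record loses most of its entries, it looks wasteful, since each record then has little influence and should need little noise. We show that this saving is available when the mechanism is known, and can be lost entirely when it is only assumed to be ignorable. Our contributions are as follows.

\begin{itemize}
\item For general models on finite sample spaces, we find the exact high-privacy minimax constant (Theorem~\ref{thm:exact}). With a known mechanism it is determined by the $L^1$ norm of the observed score. With an unknown mechanism, the observed score must first be averaged back onto the complete data. For contingency tables this turns $(1-\kappa)^{-1/2}$ into exactly $(1-\kappa)^{-1}$.

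\item We study the regression model with missing covariates of \cite{ZZ}, where $1-\kappa$ is of the order of the observation probability $q$. Let a fraction $\tau$ of the records follow an unknown ignorable mechanism. For $q\ge s^{-2/3}$ and all $\tau\le1/2$, the private minimax rate is, up to logarithms,
\begin{equation}\label{eq:rate}
\sqrt{\frac{s}{nq}}+\frac{s}{n\epsilon\sqrt q}+\min\Big\{\frac{\tau}{\sqrt q},\ \frac{s}{n\epsilon q}\Big\}.
\end{equation}
The same holds for all $q\ge1/s$ once $\tau\ge s/(n\epsilon\sqrt q)$. The last term disappears if the mechanism is revealed or if privacy is dropped. It can exceed the other two by a factor $\sqrt s$.

\item For $s/(n\epsilon\sqrt q)\le\tau\le q/40$, the algorithm of \cite{ZZ} with step size $1/q$ attains \eqref{eq:rate}. It can be improved by a factor $q^{-1/2}$ in the privacy term, but only by an algorithm that uses more than ignorability.
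\end{itemize}

\textbf{Related Work.}
The closest work is \cite{ZZ}, together with the low-dimensional private EM algorithm of \cite{WDH}. Private imputation is discussed in \cite{DDMM}, and privacy amplification by missingness in \cite{RPS}. Non-private rates for regression with missing covariates are given in \cite{WWBS,RB}. Our class of mechanisms is an ignorable analogue of the contamination classes of \cite{MVBWS}, whose contaminating mechanism is non-ignorable. We know of no earlier separation between known and unknown ignorable mechanisms under privacy.

The role of the $L^1$ norm of the score in private estimation was identified by Asi and Duchi \cite{AD}; see also \cite{MSU}. The known-mechanism half of Theorem~\ref{thm:exact} is a sharp-constant form of that principle and serves as the benchmark. The underlying duality is classical in robust statistics \cite{HRRS}, where it is also known that orthogonal nuisance parameters need not be harmless \cite{Rieder}. Lemma~\ref{lem:identity} builds on the observation of Gill, van der Laan and Robins \cite{GLR} that ignorability alone places almost no restriction on the observed law. Other tools are credited where they are used.

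\textbf{Organization of this paper.}
Section~\ref{sec:form} fixes the setting. Section~\ref{sec:general} treats general models, and Section~\ref{sec:models} two specific ones. Section~\ref{sec:concl} lists what remains open. The main results are proved in Appendix~\ref{app:main} and the lemmas in Appendix~\ref{app:lem}.

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and $\TV$ for total variation distance. The vector $v_O$ equals $v$ on $O\subseteq[d]$ and is zero elsewhere. The norm of $v$ after deleting its $k$ largest entries in absolute value is $\tail_k(v)$. The map $\Pi_T$ clips each coordinate to $[-T,T]$. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{Problem Formulation}\label{sec:form}

\subsection{The EM algorithm and ignorable missingness}

Let the complete observation $X$ take values in a finite set $\mathcal X$. Its probabilities $p_\beta(x)$ are positive and continuously differentiable in $\beta$, which ranges over an open subset of $\R^d$. The analyst sees a \emph{record} $A\subseteq\mathcal X$, the set of values compatible with the visible entries. Records range over a fixed family of nonempty sets that contains all singletons. The singletons are the complete cases.

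An \emph{ignorable mechanism} reports $A$ with the same probability $K_A$ for every $x\in A$. Thus $K_A\ge0$ and $\sum_{A\ni x}K_A=1$ for all $x$. The record has law $P_{\beta,K}(A)=K_A\,p_\beta(A)$. For missing entries, this is the missing-at-random assumption.

Given a law $R$ of records, the E-step at $\beta$ produces the imputed law
\[
(\Imp_\beta R)(x)=\sum_{A\ni x}R(A)\frac{p_\beta(x)}{p_\beta(A)},
\]
and the M-step fits the model to it. For every ignorable $K$,
\begin{equation}\label{eq:self}
\Imp_\beta P_{\beta,K}=p_\beta .
\end{equation}
Let $\Ic$ and $\Io$ be the Fisher information matrices of $X$ and $A$. The Jacobian of the population EM map at the truth is $D=I-\Ic^{-1}\Io$ \cite{DLR}. Its eigenvalues are the fractions of missing information.

\subsection{Some facts about differential privacy}

The data are $n$ independent records. An estimator $M$ is $(\epsilon,\delta)$-DP if
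\[
\Pro(M(w)\in E)\le e^\epsilon\,\Pro(M(w')\in E)+\delta
\]
for all events $E$ and all data sets $w,w'$ that differ in one record. The missingness pattern is part of the record. We denote this class by $\mathcal M_{\epsilon,\delta}$. If $w,w'$ differ in $k$ records, then $\Pro(M(w)\in E)\le e^{k\epsilon}(\Pro(M(w')\in E)+k\delta)$.

We use three standard tools \cite{DR,DSZ}. Suppose that one record changes each coordinate of a statistic $v$ by at most $\Delta$.
\begin{itemize}
\item If $v$ is a scalar, adding Laplace noise of scale $\Delta/\epsilon$ is $(\epsilon,0)$-DP.
\item The exponential mechanism, which picks $j$ with probability proportional to $e^{-\epsilon v_j/(2\Delta)}$, is $(\epsilon,0)$-DP.
\item $\mathrm{NoisyHT}(v,k)$ selects $k$ coordinates in turn, each time maximizing $|v_j|$ plus fresh Laplace noise over the remaining ones. It releases the selected coordinates with fresh Laplace noise and sets the others to zero. For $\epsilon\le1$, any noise scale of at least $C\Delta\sqrt{k\log(2/\delta)}/\epsilon$ makes it $(\epsilon,\delta)$-DP.
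\end{itemize}

\section{General Latent Variable Models}\label{sec:general}

\subsection{Methodology}

Private estimators have difficulty separating laws that are close in total variation. We therefore ask how close a wrong parameter can come to the observed law when it may choose its own mechanism. The answer is the length of one E-step.

\begin{lemma}\label{lem:identity}
Let $R$ be a law of records with $R(\{x\})\ge(\Imp_\beta R)(x)-p_\beta(x)$ for all $x$. Then
\[
\min_{K\ \mathrm{ignorable}}\TV(P_{\beta,K},R)=\TV(p_\beta,\Imp_\beta R).
\]
The minimum is attained by the law that agrees with $R$ on incomplete records and gives mass $R(\{x\})+p_\beta(x)-(\Imp_\beta R)(x)$ to $\{x\}$.
\end{lemma}

Under this least favorable mechanism, the incomplete records say nothing about $\beta$. All the evidence moves to the complete cases. This does not reduce the Fisher information, but evidence carried by few records is expensive to use privately.

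The matching estimator is based on the equation
\begin{equation}\label{eq:ee}
\sum_AR(A)\,\E_\beta[G(X)\mid X\in A]-\E_\beta G(X)=0,
\end{equation}
where $R$ is the empirical law and $G:\mathcal X\to\R^d$ is chosen in the proof. This is the fixed-point equation of EM with $G$ in place of the complete-data score. By \eqref{eq:self}, it is unbiased under every ignorable mechanism.

\subsection{Theoretical guarantees}

Fix a point $(\beta_0,K^0)$, under which all expectations in this subsection are taken.

\begin{condition}[Regularity]\label{con:reg}
The matrix $\Ic$ is nonsingular, and $K^0_{\{x\}}>0$ for every $x$.
\end{condition}

Define the complete score, the observed score, and the average of the latter given the complete data:
\[
S_0(x)=\nabla\log p_{\beta_0}(x),\qquad S_1(A)=\E[S_0(X)\mid X\in A],\qquad S_2(x)=\E[S_1(A)\mid X=x].
\]
For a target $\ip a\beta$ with $a\neq0$, put
\[
\Gamma_j(a)=\max_{h\ne0}\frac{2\ip ah}{\E|\ip h{S_j}|},\qquad j=0,1,2.
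\]
Let $\mathcal U_1(r)=\{(\beta,K^0):\|\beta-\beta_0\|\le r\}$. Let $\mathcal U_2(r)$ consist of the pairs $(\beta,K)$ with $\|\beta-\beta_0\|\le r$, $K$ ignorable and $\|K-K^0\|\le r$. Set
\[
\mathcal R_j(n,r)=\inf_{M\in\mathcal M_{\epsilon,\delta}}\ \sup_{(\beta,K)\in\mathcal U_j(r)}\E_{\beta,K}|M-\ip a\beta|.
\]

\begin{theorem}\label{thm:exact}
Assume Condition~\ref{con:reg}. Let $\epsilon,\delta$ depend on $n$ so that $n\epsilon\to\infty$, $n\epsilon^2\to0$ and $\delta/\epsilon\to0$. Then for $j=1$ (known mechanism) and $j=2$ (unknown mechanism),
\[
\lim_{r\downarrow0}\liminf_{n\to\infty}\,n\epsilon\,\mathcal R_j(n,r)=\lim_{r\downarrow0}\limsup_{n\to\infty}\,n\epsilon\,\mathcal R_j(n,r)=\Gamma_j(a).
\]
\end{theorem}

The assumption $n\epsilon^2\to0$ says that the cost of privacy dominates the sampling error. Applied to complete data, the theorem gives the constant $\Gamma_0(a)$. The neighborhood of mechanisms shrinks to a point, so an arbitrarily small fixed uncertainty already replaces $\Gamma_1$ by $\Gamma_2$. The next result expresses the constants through the rate of EM.

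\begin{corollary}\label{cor:kappa}
Assume Condition~\ref{con:reg}. Let $D^\top a=\kappa a$, and let $\phi=a^\top\Ic^{-1}S_0$ be the complete-data influence function. Then
\[
\frac{2\|\phi\|_{L^2}}{\sqrt{1-\kappa}}\le\Gamma_1(a)\le\Gamma_2(a)\le\frac{2\|\phi\|_{L^\infty}}{1-\kappa}.
\]
If the coordinates of $S_2$ lie in the span of those of $S_0$, then
\[
\Gamma_2(a)=\frac{\Gamma_0(a)}{1-\kappa}.
\]
This holds for every $K^0$ when the model is an unrestricted contingency table, that is, when $d=|\mathcal X|-1$.
\end{corollary}

For comparison, the efficient non-private standard deviation is $\|\phi\|_{L^2}/\sqrt{n(1-\kappa)}$, whether or not the mechanism is known.

\section{The Cost of Ignorability in Specific Models}\label{sec:models}

\subsection{A questionnaire with missing items}

Let $X\in\{-1,1\}^m$ have independent coordinates with common mean $\beta$, and let $\beta_0=0$ and $a=1$. Under $K^0$, each coordinate belongs to the observed set $O$ independently with probability $q\ge1/m$. Then
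\[
S_0=\sum_{j\le m}X_j,\qquad S_1=\sum_{j\in O}X_j,\qquad S_2=qS_0,\qquad 1-\kappa=q.
\]
Since $\E S_1^2=qm$ and $\E S_1^4\le4(qm)^2$, H\"older's inequality gives $\E|S_1|\ge\sqrt{qm}/2$. Also $\E|S_0|\le\sqrt m$. Hence
\[
\Gamma_1\le2\Gamma_0/\sqrt q,\qquad \Gamma_2=\Gamma_0/q .
\]
Both exponents in Corollary~\ref{cor:kappa} thus occur at one and the same distribution.

\subsection{High-dimensional regression with missing covariates}

We now prove a finite-sample version in a model of \cite{ZZ}. Let
\[
y=\ip{\beta^*}x+e,\qquad x\sim N(0,I_d),\quad e\sim N(0,1)\text{ independent}.
\]
The record is $W=(O,x_O,y)$, where $O$ is the set of observed covariates. A mechanism is ignorable if $K(O\mid x,y)$ depends only on $(O,x_O,y)$. The mechanism in \cite{ZZ} is $K_q(O)=q^{|O|}(1-q)^{d-|O|}$, with missing probability $1-q$. We consider
\[
\mathcal K_\tau=\{K\text{ ignorable}:K\ge(1-\tau)K_q\},\qquad
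\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le\sqrt q/10\}.
\]
Equivalently, $K=(1-\tau)K_q+\tau K'$ with $K'$ ignorable. For small $q$, a radius of order $\sqrt q$ is what the contraction condition in \cite[Lemma A.2]{ZZ} permits. Write $P_{\beta,K}$ for the law of $W$, and define
\begin{align*}
\Rk&=\sup_{K\in\mathcal K_\tau}\ \inf_{M\in\mathcal M_{\epsilon,\delta}}\ \sup_{\beta^*\in\Theta}\E\|M-\beta^*\|,\\
\Ru&=\inf_{M\in\mathcal M_{\epsilon,\delta}}\ \sup_{K\in\mathcal K_\tau}\ \sup_{\beta^*\in\Theta}\E\|M-\beta^*\|.
\end{align*}
Define $\Rn$ like $\Ru$, with the infimum over all estimators.

\begin{condition}[Parameter range]\label{con:range}
We have $2\le s\le d$, $1/s\le q\le1$, $0\le\tau\le1/2$, $0<\epsilon\le1$, $0<\delta\le\epsilon/\sqrt s$, and
$\sqrt{s/(nq)}+s/(n\epsilon q)\le\sqrt q$.
\end{condition}

The last inequality keeps the rates within the order of the radius of $\Theta$. Put $\Lambda=\log(nd/\delta)$, and write $u\lesssim v$ for $u\le C\Lambda^4v$.

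The likelihood of a record is proportional to $f_\beta(W)$, the density of $N(\ip{\beta_O}x,\,1+\|\beta_{O^c}\|^2)$ at $y$. The gradient computed by an exact E-step is
\[
G_\beta(W)=\nabla\log f_\beta(W)=\frac{\varrho}{v}\,x_O+\frac{\varrho^2-v}{v^2}\,\beta_{O^c},
\qquad \varrho=y-\ip{\beta_O}x,\quad v=1+\|\beta_{O^c}\|^2.
\]

\begin{lemma}\label{lem:contract}
Let $\tau\le q/40$, $K\in\mathcal K_\tau$ and $\|\beta\|,\|\beta^*\|\le\sqrt q/10$. Under $P_{\beta^*,K}$,
\[
\|\E G_\beta-q(\beta^*-\beta)\|\le q\|\beta^*-\beta\|/8 .
\]
Each coordinate satisfies $\Pro(|G_{\beta,j}|>t)\le Ce^{-ct}$, and $\E\,\Pi_T(G_{\beta,j})^2\le CqT^2$ for $T\ge1$.
\end{lemma}

Thus gradient EM with unit step has $1-\kappa\in[7q/8,9q/8]$ for all these mechanisms. This suggests the step size $1/q$.

\medskip
\noindent\textbf{Algorithm 1} (private EM with a long step). The inputs are a pilot $\tilde\beta\in\Theta$, independent of the data, and a sparsity level $k$.
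\begin{enumerate}
\item Set $\beta^0=\tilde\beta$, $T=C\Lambda$ and $N_0=\lceil\log_2(n+1)\rceil$. Form $N_0$ disjoint batches of size $n_0=\lfloor n/N_0\rfloor$.
\item For $t=0,\dots,N_0-1$, compute $b^t=\beta^t+(qn_0)^{-1}\sum_i\Pi_T(G_{\beta^t}(W_i))$ on a fresh batch. Let $\beta^{t+1}$ be the projection of $\tilde\beta+\mathrm{NoisyHT}(b^t-\tilde\beta,k)$ onto the ball of radius $\sqrt q/10$. The noise scale is $CT\sqrt{k\Lambda}/(qn_0\epsilon)$.
\item Output $\beta^{N_0}$.
\end{enumerate}
With $\tilde\beta=0$ and $k=s$, this is the general scheme of \cite{ZZ} with a longer step and a projection.

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{con:range}.
\begin{itemize}
\item[(a)] $\Rn\lesssim\sqrt{\frac s{nq}}$ and $\Ru\lesssim\sqrt{\frac s{nq}}+\frac s{n\epsilon q}$.
\item[(b)] If $\tau\le q/40$, Algorithm 1 with $\tilde\beta=0$ and $k=s$ attains the second bound.
\item[(c)] If $q\ge s^{-2/3}$, then $\Ru\lesssim\sqrt{\frac s{nq}}+\frac s{n\epsilon\sqrt q}+\frac\tau{\sqrt q}$.
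\item[(d)] $\Rk\lesssim\sqrt{\frac s{nq}}+\frac s{n\epsilon\sqrt q}$.
\end{itemize}
\end{theorem}

The lower bounds follow. The main one is \eqref{eq:lower}.

\begin{theorem}\label{thm:lower}
Under Condition~\ref{con:range}, $\Rn\ge c\sqrt{\frac s{nq}}$ and $\Ru\ge\Rk\ge c\big(\sqrt{\frac s{nq}}+\frac s{n\epsilon\sqrt q}\big)$. Moreover,
\begin{equation}\label{eq:lower}
\Ru\ge c\min\Big\{\frac{s}{n\epsilon q},\ \frac{\min(\tau,q)}{\sqrt q\,\log^{3/2}(3/q)}\Big\}.
\end{equation}
\end{theorem}

Since $s/(n\epsilon q)\le\sqrt q$, the two theorems give the rate \eqref{eq:rate} whenever $q\ge s^{-2/3}$ or $\tau\ge s/(n\epsilon\sqrt q)$. For example, take $q=1/s$, $n=s^5$, $\epsilon=s^{-2}$, $\tau=s^{-3/2}$, $\delta=n^{-2}$, and $d$ polynomial in $s$. Up to logarithms, $\Rn$ and $\Rk$ are of order $s^{-3/2}$, while $\Ru$ is of order $s^{-1}$.

The mechanisms behind \eqref{eq:lower} are two-phase designs. First a pattern is drawn from $K_q$. Then, with a probability of at most $\tau$ that depends on what was seen, all remaining covariates are measured. Only the final pattern is recorded.

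\section{Conclusion}\label{sec:concl}

Under differential privacy, an ignorable mechanism is a nuisance parameter with a price. In the models above, it raises the factor $(1-\kappa)^{-1/2}$ in the cost of privacy to $(1-\kappa)^{-1}$, and private EM pays no more than this up to logarithms.

Three questions are left open. Theorem~\ref{thm:exact} does not give the constant when $n\epsilon^2$ has a positive limit. The regression bounds are not sharp in their logarithms. Finally, they need not match when both $q<s^{-2/3}$ and $0<\tau<s/(n\epsilon\sqrt q)$.

\begin{thebibliography}{99}\small
\bibitem{AD} H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{BKSW} M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. \emph{NeurIPS}, 2019.
\bibitem{CWZ} T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
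\bibitem{CKMSU} C. Canonne, G. Kamath, A. McMillan, A. Smith and J. Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019.
\bibitem{CL} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{DDMM} S. Das, J. Drechsler, K. Merrill and S. Merrill. Imputation under differential privacy. arXiv:2206.15063, 2022.
\bibitem{DLR} A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.
\bibitem{DR} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{DSZ} C. Dwork, W. Su and L. Zhang. Differentially private false discovery rate control. \emph{J. Privacy and Confidentiality} 11, 2021.
\bibitem{GRS} A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.} 41, 2012.
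\bibitem{GLR} R. Gill, M. van der Laan and J. Robins. Coarsening at random: characterizations, conjectures, counter-examples. \emph{Proc. First Seattle Symposium in Biostatistics}, 1997.
\bibitem{HRRS} F. Hampel, E. Ronchetti, P. Rousseeuw and W. Stahel. \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.
\bibitem{HR} D. Heitjan and D. Rubin. Ignorability and coarse data. \emph{Ann. Statist.} 19, 1991.
\bibitem{KMS} H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem{MVBWS} T. Ma, K. Verchand, T. Berrett, T. Wang and R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem{MSU} A. McMillan, A. Smith and J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.
\bibitem{Rieder} H. Rieder. Neighborhoods as nuisance parameters? Robustness vs.\ semiparametrics. Discussion paper, 2000.
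\bibitem{RB} B. Risebrow and T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
\bibitem{RPS} S. Roburin, R. Pinot and E. Scornet. On the inherent privacy amplification of missing data. arXiv:2602.01928, 2026.
\bibitem{Rubin} D. Rubin. Inference and missing data. \emph{Biometrika} 63, 1976.
\bibitem{WDH} D. Wang, J. Ding, L. Hu, Z. Xie, M. Pan and J. Xu. Differentially private (gradient) expectation maximization algorithm with statistical guarantees. arXiv:2010.13520, 2020.
\bibitem{WWBS} Y. Wang, J. Wang, S. Balakrishnan and A. Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. arXiv:1702.02686, 2017.
\bibitem{ZZ} Z. Zhang and L. Zhang. High-dimensional differentially-private EM algorithm: methods and near-optimal statistical guarantees. arXiv:2104.00245, 2021.
\bibitem{Ziv} J. Ziv and M. Zakai. Some lower bounds on signal parameter estimation. \emph{IEEE Trans. Inform. Theory} 15, 1969.
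\end{thebibliography}

\appendix
\section{Proofs of main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:exact}}

The following lemma is an asymptotic form of the optimality of Laplace noise \cite{GRS}.

\begin{lemma}\label{lem:laplace}
Let $\gamma,t_0>0$, and let the laws $R_t$, $|t|\le t_0$, satisfy $\TV(R_t,R_{t'})\le|t-t'|/\gamma$. If $\epsilon\to0$, $n\epsilon\to\infty$ and $\delta/\epsilon\to0$, then
\[
\liminf_{n\to\infty}\ n\epsilon\inf_{M\in\mathcal M_{\epsilon,\delta}}\sup_{|t|\le t_0}\E_{R_t}|M-t|\ge\gamma .
\]
\end{lemma}

Put $R_0=P_{\beta_0,K^0}$. By ignorability, $S_1(A)=\E[S_0(X)\mid A]$. Therefore
\begin{equation}\label{eq:cross}
\E[S_0S_2^\top]=\E[S_0S_1^\top]=\E[S_1S_1^\top]=\Io\succeq\big(\min_xK^0_{\{x\}}\big)\Ic\succ0 .
\end{equation}
In particular, all $\Gamma_j(a)$ are finite.

\emph{Lower bounds.} Choose $h$ with $\ip ah=1$ and $\E|\ip h{S_j}|=2/\Gamma_j(a)$, and let $\beta_t=\beta_0+th$. For $j=1$, let $R_t=P_{\beta_t,K^0}$. Its derivative at $t=0$ is $R_0(A)\ip h{S_1(A)}$.

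For $j=2$, apply Lemma~\ref{lem:identity} to $R_0$ and $\beta_t$. Its hypothesis holds for small $t$, by \eqref{eq:self} and Condition~\ref{con:reg}. We obtain laws $R_t=P_{\beta_t,K^t}$ with $K^t\to K^0$ as $t\to0$. At $t=0$,
\[
\frac{d}{dt}(\Imp_{\beta_t}R_0)(x)=\sum_{A\ni x}K^0_A\,p_{\beta_0}(x)\ip h{S_0(x)-S_1(A)}=p_{\beta_0}(x)\ip h{S_0(x)-S_2(x)} .
\]
So the derivative of $R_t$ at zero is $p_{\beta_0}(x)\ip h{S_2(x)}$ on $\{x\}$, and vanishes on incomplete records.

In both cases the path is continuously differentiable, and its derivative at zero has $\ell_1$ norm $2/\Gamma_j(a)$. Given $r>0$ and $\gamma<\Gamma_j(a)$, Lemma~\ref{lem:laplace} applies to a short piece of the path inside $\mathcal U_j(r)$. Since $\ip a{\beta_t}=\ip a{\beta_0}+t$, the lower bounds follow.

\emph{Upper bounds.} The linear functional $\ip h{S_j}\mapsto\ip ah$ has norm $\Gamma_j(a)/2$ on a subspace of $L^1$. By the Hahn--Banach theorem, there is a function $g$ with $|g|\le\Gamma_j(a)/2$ and $\E[gS_j]=a$. It is a function of $A$ if $j=1$, and of $x$ if $j=2$.

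For $j=2$, put
\[
G=\Io^{-1}S_0+\frac a{\|a\|^2}\big(g-a^\top\Io^{-1}S_0\big).
\]
Then $\ip aG=g$, and $\E[GS_2^\top]=I$ by \eqref{eq:cross}. The derivative in $\beta$ of the left side of \eqref{eq:ee} at $(\beta_0,R_0)$ is
\[
\E\,\mathrm{Cov}(G,S_0\mid A)-\mathrm{Cov}(G,S_0)=-\E[GS_1^\top]=-\E[GS_2^\top]=-I .
\]
The implicit function theorem gives a locally unique, continuously differentiable solution $\beta(R)$ near $R_0$. By \eqref{eq:self}, $\beta(P_{\beta,K})=\beta$ on $\mathcal U_2(r)$ for small $r$. The partial derivatives of $F(R)=\ip a{\beta(R)}$ at $R_0$ are $\E[g(X)\mid X\in A]$.

For $j=1$, replace $S_0$ by $S_1$ in the definition of $G$, and use the equation $\sum_A(R(A)-P_{\beta,K^0}(A))G(A)=0$. The same conclusions hold on $\mathcal U_1(r)$, with partial derivatives $g(A)$.

In both cases the partial derivatives at $R_0$ are bounded by $\Gamma_j(a)/2$. For any $\gamma>\Gamma_j(a)$, the function $F$ is therefore $\gamma$-Lipschitz in total variation on a convex neighborhood $\mathcal V$ of $R_0$. Extend it to all laws by $R\mapsto\inf_{R'\in\mathcal V}\{F(R')+\gamma\TV(R,R')\}$, which keeps the Lipschitz constant. Release $F(\hat R)$ plus Laplace noise of scale $\gamma/(n\epsilon)$, where $\hat R$ is the empirical law. This is $(\epsilon,0)$-DP. For small $r$, its risk on $\mathcal U_j(r)$ is at most
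\[
\frac\gamma{n\epsilon}+\gamma\,\E\,\TV(\hat R,P_{\beta,K})=\frac\gamma{n\epsilon}+O(n^{-1/2})=\frac{\gamma+o(1)}{n\epsilon}.
\]
Letting $\gamma\downarrow\Gamma_j(a)$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:kappa}}

The equation $D^\top a=\kappa a$ gives $\Io^{-1}a=\Ic^{-1}a/(1-\kappa)$. Taking $h=\Io^{-1}a$ and bounding the $L^1$ norm by the $L^2$ norm gives $\Gamma_1(a)\ge2(a^\top\Io^{-1}a)^{1/2}$, which is the first inequality. The second is Jensen's inequality. The third follows from $\ip ah=\E[\phi\ip h{S_2}]/(1-\kappa)$, a consequence of \eqref{eq:cross}.

If $S_2=BS_0$, then \eqref{eq:cross} gives $B=\Io\Ic^{-1}=I-D^\top$. Substituting $h'=B^\top h$ gives $\Gamma_2(a)=\Gamma_0(B^{-1}a)=\Gamma_0(a)/(1-\kappa)$. When $d=|\mathcal X|-1$, the coordinates of $S_0$ span all functions of mean zero. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

All estimators are projected onto the unit ball. Events of probability $O(1/n)$ then add $O(1/n)$ to the risk and can be neglected. Let $\mathcal N\subseteq\Theta$ be an $n^{-2}$-net with $\log|\mathcal N|\le Cs\Lambda$. Moving $\beta^*$ to the nearest point of $\mathcal N$, with $K$ fixed, changes the law of the sample by at most $1/n$ in total variation. In (a) and (c) we may thus assume $\beta^*\in\mathcal N$.

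\emph{Part (a).} We combine clipped likelihood ratio tests \cite{CKMSU} with private selection \cite{BKSW}. Let $T=C\Lambda$ and $r=C'(\sqrt{s\Lambda/(nq)}+s\Lambda^2/(n\epsilon q))$ with $C'$ large. Define
\[
V(\beta',\beta)=\sum_{i=1}^n\Pi_1\Big(\frac{\log(f_{\beta'}/f_\beta)(W_i)}{T\|\beta'-\beta\|}\Big).
\]
Let $U(\beta)$ be the maximum of $0$ and of $V(\beta',\beta)$ over $\beta'\in\mathcal N$ with $\|\beta'-\beta\|\ge r$. Select $\beta\in\mathcal N$ with probability proportional to $e^{-\epsilon U(\beta)/4}$. This is $(\epsilon,0)$-DP and does not use $K$.

Fix $\beta\in\mathcal N$ with $h=\beta^*-\beta$ of norm at least $r$, and put $Z=\log(f_{\beta^*}/f_\beta)(W)$. Then $\E e^{-Z/2}=1-H^2$, where $H^2=\frac12\int(\sqrt{dP_{\beta^*,K}}-\sqrt{dP_{\beta,K}})^2$. For fixed $O$ with $h_O\ne0$, the statistic $y\ip{h_O}x/\|h_O\|$ has second moment at most $6$ under both parameters, and its two means differ by $\|h_O\|$. By Cauchy--Schwarz, the corresponding $H^2$ for the two laws of $(x_O,y)$ is at least $\|h_O\|^2/48$. The factor $K$ is common to both record densities and is at least $K_q/2$. Hence $H^2\ge q\|h\|^2/96$.

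The likelihood ratio $e^{-Z}$ is the conditional expectation of the complete-data ratio given $W$. By Jensen's inequality,
\[
Z\le\E\big[e\ip hx+\tfrac12\ip hx^2\mid W\big].
\]
The right side has sub-exponential norm at most $C\|h\|$. Put $\Delta=q\|h\|^2/200$, which is at least $1/n$. Then $\Pro(Z>T\|h\|)\le\Delta$, so $\bar Z=\Pi_{T\|h\|}(Z)$ satisfies
\[
\E e^{-\bar Z/2}\le1-H^2+\Delta\le1-\Delta .
\]
Markov's inequality gives $\Pro(\sum_i\bar Z_i\le n\Delta)\le e^{-n\Delta/2}$. By a union bound, with probability at least $1-1/n$, every such $\beta$ has $V(\beta^*,\beta)\ge nqr/(200T)$.

On this event $U(\beta^*)=0$, because $V$ is antisymmetric, and $U\ge nqr/(200T)$ at distance $r$ or more from $\beta^*$. Such a point is selected with probability at most $|\mathcal N|e^{-\epsilon nqr/(800T)}\le1/n$. Without privacy, drop the second term of $r$ and minimize $U$.

\emph{Part (b).} We need a variant of the thresholding bound in \cite[Lemma 3.2]{ZZ}.

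\begin{lemma}\label{lem:ht}
Let $v=g+e_1+e_2$ with $\|g\|_0\le k$ and $\|e_2\|_\infty\le\zeta$. If all Laplace variables are at most $\zeta$ in absolute value, then $\|\mathrm{NoisyHT}(v,k)-g\|\le3\|e_1\|+6\sqrt k\,\zeta$.
\end{lemma}

Each record enters one call of NoisyHT, with sensitivity $2T/(qn_0)$. So Algorithm 1 is $(\epsilon,\delta)$-DP. Apply Lemma~\ref{lem:contract} and Bernstein's inequality to each fresh batch. With probability $1-O(1/n)$, for every $t$,
\[
b^t=\beta^*+e_1+e_2,\qquad \|e_1\|\le\frac{\|\beta^t-\beta^*\|}8,\qquad
\|e_2\|_\infty\le\zeta:=CT\Big(\sqrt{\frac\Lambda{qn_0}}+\frac{\Lambda\sqrt{k\Lambda}}{qn_0\epsilon}\Big),
\]
and all Laplace variables are bounded by $\zeta$. Here $e_2$ includes the clipping bias, which is at most $Ce^{-cT}/q$ per coordinate. Apply Lemma~\ref{lem:ht} with $g$ the best $k$-sparse approximation of $\beta^*-\tilde\beta$, adding the remainder to $e_1$. This gives
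\[
\|\beta^{t+1}-\beta^*\|\le\tfrac38\|\beta^t-\beta^*\|+4\,\tail_k(\beta^*-\tilde\beta)+6\sqrt k\,\zeta .
\]
Iterating, we get
\begin{equation}\label{eq:alg}
\E\|\beta^{N_0}-\beta^*\|\le C\Big(\tail_k(\beta^*-\tilde\beta)+\Lambda^2\sqrt{\frac k{nq}}+\frac{\Lambda^{7/2}k}{n\epsilon q}\Big).
\end{equation}
For $\tilde\beta=0$ and $k=s$, the first term is zero.

\emph{Part (c).} If $\tau>q/40$, then $\tau/\sqrt q\ge s/(40n\epsilon q)$ and (a) suffices. Otherwise we use the following lemma.

\begin{lemma}\label{lem:tail}
For $\beta,\beta'\in\Theta$ and $k=\lceil1/q\rceil$, $\ \tail_k(\beta-\beta')\le C\,\TV(P_{\beta,K_q},P_{\beta',K_q})/\sqrt q$.
\end{lemma}

Let $\hat P$ be the empirical law of half of the sample. Let $U(\beta)=\max_E|P_{\beta,K_q}(E)-\hat P(E)|$, where $E$ ranges over the sets $\{f_{\beta'}>f_{\beta''}\}$ with $\beta',\beta''\in\mathcal N$. Choose $\tilde\beta\in\mathcal N$ by the exponential mechanism applied to $U$. Since $\TV(P_{\beta^*,K},P_{\beta^*,K_q})\le\tau$, Hoeffding's inequality gives $U(\beta^*)\le\tau+C\sqrt{s\Lambda/n}$. The exponential mechanism gives $U(\tilde\beta)\le U(\beta^*)+Cs\Lambda/(n\epsilon)$. Both hold with probability $1-O(1/n)$, and then
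\[
\TV(P_{\tilde\beta,K_q},P_{\beta^*,K_q})\le U(\tilde\beta)+U(\beta^*)\le2\tau+C\sqrt{s\Lambda/n}+Cs\Lambda/(n\epsilon).
\]
Run Algorithm 1 on the other half with this pilot and $k=\lceil1/q\rceil\le s$. The claim follows from Lemma~\ref{lem:tail} and \eqref{eq:alg}, because $k/q\le2/q^2\le2s/\sqrt q$.

\emph{Part (d).} Keep record $i$ with probability $K_q(O_i)/(2K(O_i\mid x_i,y_i))$, and otherwise set $O_i=\emptyset$. This probability is at most one and can be computed from the record. A record is kept with overall probability $1/2$, and a kept record has law $P_{\beta^*,K_q}$.

We then use individual charging \cite{KMS,CL}. Put
\[
T=C\Lambda,\quad k=\lceil C(qs+\Lambda)\rceil,\quad \epsilon_0=\frac\epsilon{80\sqrt{k\Lambda}},\quad \zeta=C\Big(\sqrt{nq\Lambda}+\frac{T\Lambda}{\epsilon_0}\Big),
\]
and $v_{ij}=\mathbf 1\{j\in O_i\}\Pi_T(y_ix_{ij})$. All records start out active. For $j=1,\dots,d$, let $U_j=\sum_{i\text{ active}}v_{ij}+\xi_j$, with $\xi_j$ Laplace of scale $T/\epsilon_0$. If $|U_j|\le\zeta$, output $\hat\beta_j=0$. Otherwise output $\hat\beta_j=2U_j/(nq)$ and charge every record with $j\in O_i$. A record becomes inactive after $k$ charges.

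For accuracy, Bernstein's inequality gives two facts with probability $1-O(1/n)$. Every $O_i$ meets the support of $\beta^*$ in fewer than $k$ points, and $|\sum_{i\le n}v_{ij}+\xi_j-nq\beta_j^*/2|\le\zeta$ for all $j$. By induction on $j$, no record becomes inactive and $\hat\beta$ vanishes off the support. Since $qs\ge1$,
\[
\|\hat\beta-\beta^*\|\le\frac{4\sqrt s\,\zeta}{nq}\le C\Big(\sqrt{\frac{s\Lambda}{nq}}+\frac{s\Lambda^3}{n\epsilon\sqrt q}\Big).
\]

For privacy, fix the uniform variables used to keep records. Let $P,Q$ be, in either order, the output laws with record $i$ present and with it removed. Call step $j$ relevant if $j\in O_i$ and fewer than $k$ earlier outputs in $O_i$ are nonzero. Given the earlier outputs, the other active records are the same under $P$ and $Q$. So the conditional laws agree at irrelevant steps. At a relevant step, their likelihood ratio $Z$ lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$.

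At such a step, let $H$ be the event of a nonzero output, let $w$ be its conditional probability under $Q$, and put $\gamma=e^{\epsilon_0}-1$. The two probabilities of a zero output differ by at most $\gamma\min(w,1-w)$. Hence $\E_Q(Z-1)^2\le2\gamma^2w$. Put $\lambda=8\Lambda/\epsilon$ and $\mu=\lambda^2\epsilon_0^2=\Lambda/(100k)\le1/100$. Taylor's theorem and $\E_QZ=1$ give $\E_QZ^\lambda\le1+1.2\mu w$. Therefore
\[
\E_Q[Z^\lambda e^{-2\mu\mathbf 1_H}]\le1+1.2\mu w-(1-e^{-2\mu})e^{-0.1}w\le1 .
\]
At most $k$ relevant steps have nonzero output. Multiplying over the steps gives $\E_Q(dP/dQ)^\lambda\le e^{2\mu k}\le e^\Lambda$. It follows that
\[
P(dP/dQ>e^{\epsilon/2})\le e^{\Lambda-(\lambda-1)\epsilon/2}\le e^{-\Lambda}\le\delta/3 .
\]
Replacing a record is a removal followed by an insertion, and $(1+e^{1/2})/3<1$. The procedure is thus $(\epsilon,\delta)$-DP. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

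We use an $L^1$ form of the score attack of \cite{CWZ}.

\begin{lemma}\label{lem:attack}
Let $s\ge2$. Let $p_\theta$, for $\theta\in\R^s$ with $\|\theta\|<1/2$, be densities that are continuously differentiable in $\theta$, with $\sup_\theta(p_\theta+\|\nabla p_\theta\|)$ integrable. Let $\theta$ be uniform on the sphere of radius $\alpha<1/2$. Suppose an estimator based on $n$ samples satisfies $\E\|M-\theta\|\le\alpha/2$.
\begin{itemize}
\item[(i)] If the Fisher information $I(\theta)$ is finite, then $s\le4\alpha\sqrt{n\,\E\,\tr I(\theta)}$.
\item[(ii)] If $M$ is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon/\sqrt s$, then $s\le20\alpha n\epsilon\,\E\,\iota(\theta)$, where $\iota(\theta)=\sup_{\|u\|=1}\int|\ip u{\nabla p_\theta}|$.
\end{itemize}
\end{lemma}

\emph{Step 1: reparametrization.} Identify $\R^s$ with the first $s$ coordinates of $\R^d$. For $\|\theta\|<1/2$, let $x\sim N(0,I_d)$ and $z\mid x\sim N(\ip\theta x,1-\|\theta\|^2)$. On a sphere $\|\theta\|=\alpha\le\sqrt q/20$, this is the regression model with $y=z/\sqrt{1-\alpha^2}$ and $\beta^*=\theta/\sqrt{1-\alpha^2}\in\Theta$. An estimator of $\beta^*$ gives an estimator of $\theta$ with no larger error.

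For fixed $O$, put $v_O=1-\|\theta_O\|^2$ and $\xi_O=(z-\ip{\theta_O}x)/\sqrt{v_O}$. Then $\xi_O$ is standard normal and independent of $x_O$. The density $L_O$ of $(x_O,z)$ with respect to the standard Gaussian law satisfies
\[
\log L_O=-\tfrac12\log v_O+\tfrac12(z-\xi_O)(z+\xi_O).
\]
The derivative of $\log L_O$ in a unit direction $u\in\R^s$ is
\[
S_O=\frac{\xi_O\ip{u_O}x}{\sqrt{v_O}}-\frac{\ip{u_O}{\theta}(\xi_O^2-1)}{v_O}.
\]
Below, $\E_\theta$ and $\Pro_\theta$ refer to this law of $(x,z)$ and an independent pattern $O\sim K_q$. Since $\E_\theta[S_O^2\mid O]\le C\|u_O\|^2$,
\begin{equation}\label{eq:S1}
\E_\theta S_O^2\le Cq .
\end{equation}
The variable $\xi_O/\sqrt{v_O}-z=(z\|\theta_O\|^2-\ip{\theta_O}x)/v_O$ is centered Gaussian with standard deviation at most $C\|\theta_O\|$. Thus
\[
\E_\theta|S_O-z\ip{u_O}x|\le C\,\E_\theta\big[\|u_O\|\|\theta_O\|\big]\le Cq .
\]
The average of $z\ip{u_O}x$ over patterns is $qz\ip ux$. So $\bar S=\sum_OK_q(O)S_O$, the analogue of $S_2$, satisfies
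\begin{equation}\label{eq:S2}
\E_\theta|\bar S|\le Cq .
\end{equation}

\emph{Step 2: the mechanism $K_q$.} By \eqref{eq:S1}, this family has $\tr I(\theta)\le Cqs$ and $\iota(\theta)\le C\sqrt q$. Apply Lemma~\ref{lem:attack}(i) with $\alpha=c\sqrt{s/(nq)}$, and Lemma~\ref{lem:attack}(ii) with $\alpha=cs/(n\epsilon\sqrt q)$. For small $c$, both radii are at most $\sqrt q/20$ by Condition~\ref{con:range}, and the error must exceed $\alpha/2$. This proves the bounds on $\Rn$ and $\Rk$. The inequality $\Ru\ge\Rk$ holds by definition.

\emph{Step 3: the two-phase mechanism.} Assume $\tau>0$ and put $\eta=\min(\tau,q)/2\le1/4$. Choose a continuously differentiable $\chi:\R\to[1-\eta,1+\eta]$ with $|\chi'|\le2$ and $\chi(t)=e^{-t}$ for $|t|\le\eta/2$. Draw $O\sim K_q$. Report this pattern with probability $(1-\eta)\chi(\log L_O)$, and otherwise report all covariates. The resulting mechanism is
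\[
K^\theta(O\mid x,z)=(1-\eta)K_q(O)\chi(\log L_O)+\mathbf 1\{O=[d]\}\,\psi,
\]
where
\[
\psi=1-(1-\eta)\sum_OK_q(O)\chi(\log L_O)\in[0,2\eta].
\]
It is ignorable, because $L_O$ depends only on $(x_O,z)$ and $\psi$ enters only when everything is observed. Also $K^\theta\ge(1-\eta)^2K_q\ge(1-\tau)K_q$. So $K^\theta\in\mathcal K_\tau$.

The record has density $p_\theta=K^\theta(O\mid x,z)L_O$ with respect to the standard Gaussian law on each pattern. The regularity required in Lemma~\ref{lem:attack} holds here and in Step 2. Indeed, the scores are quadratic polynomials with bounded coefficients, and the covariance of $(x,z)$ has eigenvalues in $[1/2,3/2]$.

\emph{Step 4: the derivative of the record law.} Let $B$ be the event $|\log L_O|>\eta/2$. The derivative of $\chi(\log L_O)L_O$ in direction $u$ is $(\chi'+\chi)(\log L_O)L_OS_O$. It vanishes off $B$, and is at most $4L_O|S_O|$ in absolute value on $B$. The derivative of $\psi L_{[d]}$ is
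\[
L_{[d]}\Big(\psi S_{[d]}-(1-\eta)\sum_OK_q(O)\chi'(\log L_O)S_O\Big),
\]
and $|\chi'(\log L_O)+1|\le\eta+3\cdot\mathbf 1_B$. Integrating both parts gives
\[
\int|\ip u{\nabla p_\theta}|\le\E_\theta|\bar S|+2\eta\,\E_\theta|S_{[d]}|+\eta\,\E_\theta|S_O|+7\,\E_\theta\big[|S_O|\mathbf 1_B\big].
\]
By \eqref{eq:S1}, \eqref{eq:S2}, Cauchy--Schwarz and $\eta\le q$,
\begin{equation}\label{eq:iota}
\iota(\theta)\le Cq+C\sqrt{q\,\Pro_\theta(B)} .
\end{equation}

\emph{Step 5: the event $B$ is rare.} Let $\theta$ be uniform on the sphere of radius $\alpha$, and put $\ell=\log(3/q)$. Each of the following three bounds fails with probability at most $e^{-\ell}$:
\[
|O\cap[s]|\le C(qs+\ell),\qquad \|\theta_O\|^2\le C\alpha^2\,\frac{|O\cap[s]|+\ell}s,\qquad |\log L_O|\le C\|\theta_O\|\,\ell .
\]
The first is a binomial tail bound. The second is concentration on the sphere, given $O$. The third holds given $(O,\theta)$, because $z-\xi_O$ and $z+\xi_O$ are centered Gaussians with standard deviations at most $2\|\theta_O\|$ and $2$. Since $qs\ge1$, together they give $|\log L_O|\le C\alpha\sqrt q\,\ell^{3/2}$.

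Now take
\[
\alpha=c\min\Big\{\frac s{n\epsilon q},\ \frac\eta{\sqrt q\,\ell^{3/2}}\Big\}
\]
with $c$ small. Then $\alpha\le\sqrt q/20$ and $\E\,\Pro_\theta(B)\le3e^{-\ell}=q$. By \eqref{eq:iota} and Jensen's inequality, $\E\,\iota(\theta)\le Cq$, with $C$ independent of $c$. Hence $20\alpha n\epsilon\,\E\,\iota(\theta)<s$ for small $c$. By Lemma~\ref{lem:attack}(ii), every private estimator has average error more than $\alpha/2$ over the pairs $(\theta,K^\theta)$. This proves \eqref{eq:lower}. \qed

\section{Proofs of lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:identity}}

The map $\Imp_\beta$ is a Markov kernel. By \eqref{eq:self}, $\TV(P_{\beta,K},R)\ge\TV(p_\beta,\Imp_\beta R)$ for every ignorable $K$. Let $R'$ be the law in the statement. It is nonnegative, has total mass one, and is at distance $\TV(p_\beta,\Imp_\beta R)$ from $R$. Imputation leaves complete cases unchanged, so $\Imp_\beta R'=p_\beta$. Dividing by $p_\beta(x)$ gives $\sum_{A\ni x}R'(A)/p_\beta(A)=1$. Hence $K_A=R'(A)/p_\beta(A)$ is an ignorable mechanism with $P_{\beta,K}=R'$. \qed

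\subsection{Proof of Lemma~\ref{lem:contract}}

Put $h=\beta^*-\beta$ and $r=\sqrt q/10$. Under $K_q$, given $O$, we have $\E[\varrho x_O]=h_O$ and
\[
|\E\varrho^2-v|=\big|\|h_O\|^2+\|\beta^*_{O^c}\|^2-\|\beta_{O^c}\|^2\big|\le4r\|h\| .
\]
Since $1\le v\le1+r^2$, it follows that $\|\E_{\beta^*,K_q}G_\beta-qh\|\le5r^2\|h\|$.

Let $K'$ be any ignorable mechanism. Under $P_{\beta,K'}$, the vector $G_\beta$ is the conditional expectation of the complete score $(y-\ip\beta x)x$ given $W$. So it has mean zero, covariance at most $I_d$, and coordinates of sub-exponential norm at most $C$. By data processing, the chi-square divergence of $P_{\beta^*,K'}$ from $P_{\beta,K'}$ is at most
\[
\E e^{\ip hx^2}-1=(1-2\|h\|^2)^{-1/2}-1\le2\|h\|^2 .
\]
Cauchy--Schwarz now gives $\|\E_{\beta^*,K'}G_\beta\|\le\sqrt2\|h\|$. It also gives $P_{\beta^*,K'}(E)\le\sqrt{2P_{\beta,K'}(E)}$ for all events $E$, which proves the tail bound.

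Finally, write $K=(1-\tau)K_q+\tau K'$. Then $\|\E G_\beta-qh\|\le(5r^2+3\tau)\|h\|\le q\|h\|/8$, and $\E\,\Pi_T(G_{\beta,j})^2\le C(q+\beta_j^2)+\tau T^2\le CqT^2$. \qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

Fix $b>0$ and take $n$ large. For $|u|\le b$, let $Q_u$ be the law of $Z=n\epsilon M/\gamma$ when $t=\gamma u/(n\epsilon)$. The samples at $u$ and $u'$ can be coupled to differ in a binomial number $N$ of records, with $\E N\le|u-u'|/\epsilon$. The variance of $\epsilon N$ is at most $2b\epsilon\to0$. Group privacy and $\delta/\epsilon\to0$ give
\[
Q_u(E)\le e^{|u-u'|}Q_{u'}(E)+o(1),
\]
uniformly in $u,u',E$ and $M$. We now average as in \cite{Ziv}. For $0<z<b$ and $|u|\le b-z$,
\[
Q_{u-z}(Z\ge u)+Q_{u+z}(Z<u)\ge e^{-z}\big(Q_u(Z\ge u)+Q_u(Z<u)\big)-o(1)=e^{-z}-o(1).
\]
Integrating over $u$ gives $\frac1{2b}\int_{-b}^bQ_v(|Z-v|\ge z)\,dv\ge(1-z/b)e^{-z}-o(1)$. Integrating over $z$ gives
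\[
\sup_{|v|\le b}\E_{Q_v}|Z-v|\ge\int_0^b(1-z/b)e^{-z}\,dz-o(1).
\]
Let $n\to\infty$ and then $b\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:ht}}

Let $J$ be the selected set, and let $J^*$ be a set of size $k$ containing the support of $g$. The error on $J$ is at most $\|e_1\|+2\sqrt k\,\zeta$. Match each $j\in J^*\setminus J$ with a distinct $j'\in J\setminus J^*$. Since $j'$ was selected while $j$ was available, $|v_j|\le|v_{j'}|+2\zeta$. Hence $|g_j|\le|e_{1,j}|+|e_{1,j'}|+4\zeta$. The error off $J$ is therefore at most $2\|e_1\|+4\sqrt k\,\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Put $h=\beta-\beta'$. Fix $O$ with $h_O\ne0$, and let $t=\ip{h_O}x/\|h_O\|$. Under either parameter, $(y,t)$ is centered Gaussian, so
\[
2\,\mathrm{Cov}(y,t)=\log\E\cos(y-t)-\log\E\cos(y+t).
\]
Both expectations are bounded below by a universal constant, and the two covariances differ by $\|h_O\|$. So the two laws of $(x_O,y)$ are at total variation distance at least $c\|h_O\|$. Averaging over $O$ gives $\TV(P_{\beta,K_q},P_{\beta',K_q})\ge c\,\E\|h_O\|$.

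Let $b$ be the $k$-th largest of the $|h_j|$; we may assume $b>0$. Put $\bar h=\Pi_b(h)$ and $Z=\|\bar h_O\|^2$. Then $\|\bar h\|^2\ge kb^2$ and $\|\bar h\|\ge\tail_k(h)$. We have $\E Z=q\|\bar h\|^2$ and $\mathrm{Var}\,Z\le qb^2\|\bar h\|^2\le(\E Z)^2$, because $qk\ge1$. By H\"older's inequality,
\[
\E\|h_O\|\ge\E\sqrt Z\ge\frac{(\E Z)^{3/2}}{(\E Z^2)^{1/2}}\ge\sqrt{q/2}\ \tail_k(h).
\]
Combining the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:attack}}

After a projection, we may assume $\|M\|\le\alpha$. Put $m(\theta)=\E_\theta M$ and $J_\theta=I-\theta\theta^\top/\alpha^2$. The surface divergence of the tangential part of $m$ has mean zero on the sphere. Hence
\[
\E\,\tr(J_\theta\nabla m(\theta))=\frac{s-1}{\alpha^2}\,\E\ip{m(\theta)}\theta\ge\frac{s-1}2\ge\frac s4 .
\]
For (i), differentiate under the integral to get
\[
\tr(J_\theta\nabla m)=\E_\theta\Big\langle J_\theta M,\sum_i\nabla\log p_\theta(W_i)\Big\rangle\le\alpha\sqrt{n\,\tr I(\theta)} .
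\]

For (ii), let $M_{i,w}$ be the output when record $i$ is set to $w$. Fix any record $w_0$. Since $\int\nabla p_\theta=0$,
\[
\tr(J_\theta\nabla m)=\sum_{i=1}^n\int\Big(\E_\theta\ip{J_\theta M_{i,w}}{\nabla p_\theta(w)}-\E_\theta\ip{J_\theta M_{i,w_0}}{\nabla p_\theta(w)}\Big)\,dw,
\]
where $dw$ is the dominating measure. Applying the definition of privacy to the positive and negative parts of a bounded function $F$ gives
\[
\E F(M_{i,w})-\E F(M_{i,w_0})\le(e^\epsilon-1)\E|F(M_{i,w_0})|+2\delta\sup|F| .
\]
The law of $M_{i,w_0}$ does not depend on $w$. Therefore
\[
\tr(J_\theta\nabla m)\le n\alpha\Big(2\epsilon\,\iota(\theta)+2\delta\int\|\nabla p_\theta\|\Big).
\]
Averaging $|\ip g{\nabla p_\theta}|$ over $g\sim N(0,I_s)$ shows that $\int\|\nabla p_\theta\|\le\sqrt{\pi s/2}\ \iota(\theta)$. Since $\delta\le\epsilon/\sqrt s$, the right side is at most $5n\alpha\epsilon\,\iota(\theta)$, and (ii) follows. \qed

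\end{document}
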